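\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{Partitioning over Boolean Multi-Access Channels: A Zero-Error Code for Two Active Users and the Asymptotically Optimal Length for Many}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the non-adaptive partition problem on a noiseless Boolean multi-access channel. A known number $K$ of $N$ users are active, and the output of $T$ slots must place the active users in distinct groups. For $K=2$, Wu, Wei, Wang, Vaidyanathan and Yuan showed that random coding has vanishing average error at rates $(\log_2N)/T$ below $0.5896$. We give a code with no error at all, for large $T$, at every rate below $\frac14\log_2\frac{11}{2}=0.6148\ldots$. We then let $K\to\infty$ with $N\ge2K$ and a uniformly random active set. We determine the least number of slots over all non-adaptive schemes, up to a factor $1+o(1)$, for every error probability $\epsilon$ that is bounded away from one and satisfies $\log(1/\epsilon)=o(K)$. For fixed $\epsilon$ it is $\min\{N,K\log_2K/\ln2\}$. Hence, for fixed $\epsilon$ and $N=K^{a}$ with $a>1$, partitioning needs fewer slots than group testing to first order exactly when $a>1+1/\ln2$.
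\end{abstract}

\begin{IEEEkeywords}
partition information, conflict resolution, zero-error codes, strong coloring, group testing.
\end{IEEEkeywords}

\section{Introduction}

Users who share a resource must agree on who goes when, but they need not learn each other's identities. The partition problem of Wu, Wei, Wang, Vaidyanathan and Yuan \cite{wu} measures the communication that such an agreement takes.

Among $N$ users, an unknown set of $K$ is active. Each active user sends a preassigned binary word of length $T$, and everyone observes the Boolean sum of these words. From this observation alone, the $N$ users must be divided into $K$ groups with one active user in each. The groups can then take turns without collision.

The main theorem of \cite{wu} concerns $K=2$. With a Bernoulli codebook of rate $(\log N)/T$ below $0.5896$, the pairs consistent with the observation form a bipartite graph with probability tending to one, and a $2$-coloring of this graph is a valid partition. The same paper gives a brute force scheme for general $K$, whose length is independent of $N$ but exponential in $K$. It leaves open the converse and the analysis of random coding for $K>2$.

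We make two contributions.

First, for $K=2$ we raise the rate and remove the error. At every rate below
\[
R_0=\tfrac14\log\tfrac{11}{2}=0.6148\ldots
\]
and for large $T$, there is a codebook whose graph is bipartite for \emph{every} observation (Theorem~\ref{thm:two}). For arbitrary $N$, the same code has average error at most $2^{-(R_0-o(1))T}$. The code is built from parity checks rather than from independent Bernoulli entries.

Second, for $K\to\infty$ and $N\ge2K$ we prove matching achievability and converse bounds over all non-adaptive schemes (Theorem~\ref{thm:many}). They hold for every average error probability $\epsilon$ that is bounded away from one and satisfies $\log(1/\epsilon)=o(K)$. For fixed $\epsilon$, the optimal length is asymptotic to $\min\{N,K\log K/\ln2\}$, however large $N$ is.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} gives the model. Sections~\ref{sec:two} and~\ref{sec:many} present the two results with outlines of their proofs. Section~\ref{sec:compare} compares them with earlier schemes and with group testing, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

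\section{Related Work}\label{sec:related}

Pippenger \cite{pippenger} and Hajek \cite{hajek} studied the information contained in a partition that separates the active users. Its transmission over the Boolean channel was formulated in \cite{wu}, from which we take the model and the hypergraph description. The sequel \cite{wunoisy} treats $K=2$ with noise. Its achievable rate reduces to that of \cite{wu} in the noiseless case, and its necessary condition applies to Bernoulli coding with a particular suboptimal decoding rule.

Our code for $K=2$ builds on Tolhuizen's construction of cancellative families \cite{tolhuizen}. He keeps the words in a coset of a linear code whose supports index independent columns of the parity check matrix. This gives rate $\log\frac32\approx0.585$, which is optimal for cancellative families by a bound of Frankl and F\"uredi \cite{ff}. We apply his device twice, to class labels of short blocks. Letting an outer code choose among classes of blocks is familiar from product constructions of sunflower-free families \cite{deuber} and of caps \cite{edel}.

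In group testing the active set itself must be recovered. The optimal non-adaptive length for a fixed error probability was found by Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{coja} for $K=N^{\theta}$, $0<\theta<1$, and by Bay, Price and Scarlett \cite{bay} in general sparsity regimes. We borrow several ideas from this literature. Our random code for large $K$ is a variant of the near-constant weight design \cite{jas}, and we treat competing sets of small and large overlap separately, as in \cite{coja0}. The correlation bound for users whose transmissions are masked by others comes from \cite{mezard,aldridge}. The removal of large tests and of users of high degree comes from \cite{coja,bay}.

Those converses do not apply to partitioning, since a single masked user can be placed correctly without being identified. Our converse uses two different obstructions, described in Section~\ref{sec:many}.

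\section{System Model}\label{sec:model}

\subsection{Formulation}
We write $\log$ for the binary logarithm and $\ln$ for the natural one. The users form the set $\mathcal N=\{1,\ldots,N\}$, and $K$ is known. A codebook assigns a word $\bx_i\in\{0,1\}^T$ to user $i$, and user $i$ \emph{uses} slot $t$ if $x_{i,t}=1$. For $A\subseteq\mathcal N$ put
\[
\by(A)=\bigvee_{i\in A}\bx_i .
\]
We say that $A$ \emph{covers} user $i$ if $\bx_i\le\by(A)$ in every coordinate.

When the $K$-set $S$ is active, the channel output is $\by(S)$. A decoder $g$ maps each output to a coloring of $\mathcal N$ with colors $1,\ldots,K$. It succeeds if the members of $S$ get distinct colors. A successful coloring uses all $K$ colors, so it is an ordered $K$-partition as required in \cite{wu}.

\subsection{Performance Criteria}
The error probability $P_e$ is taken over a uniformly random $K$-set $S$. Thus $P_e=0$ means success for every active set. Let $T^*(N,K,\epsilon)$ be the least $T$ for which some codebook and decoder have $P_e\le\epsilon$. Shared randomness does not lower $T^*$, because its best value can be fixed in advance.

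We may also design $M\le N$ codewords and distribute their indices among the users as evenly as possible. Each user then takes the color of its index. Two active users have the same index with probability at most
\begin{equation}\label{eq:share}
\binom K2\frac{\lceil N/M\rceil-1}{N-1}\le\binom K2\frac1M .
\end{equation}

\subsection{Reformulation as Hypergraph}
For an output $\by$, let $H'$ be the hypergraph whose edges are the $K$-sets $A$ with $\by(A)=\by$. A \emph{strong $K$-coloring} uses $K$ colors and gives distinct colors to the vertices of each edge. The active set is an edge, so every such coloring succeeds. For $K=2$, one exists exactly when the graph $H'$ has no odd cycle.

\section{Coding for $K=2$}\label{sec:two}

\subsection{A code with two levels of parity checks}
Call the eight binary words of length four and odd weight \emph{letters}, and divide them into the classes
\[
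\mathcal L_0=\{1000,0100,0010,0001\},\quad
\mathcal L_1=\{0111,1011\},\quad
\mathcal L_2=\{1101,1110\}.
\]
For a word $\bx=(x^1,\ldots,x^m)$ of $m$ letters, let $A_c(\bx)=\{j:x^j\in\mathcal L_c\}$. Fix integers $k_1,k_2\ge0$ and vectors
\[
\mathbf u_0,\ldots,\mathbf u_m\in\mathbb F_2^{k_1+k_2},\qquad
\mathbf v_0,\ldots,\mathbf v_m\in\mathbb F_2^{k_2}.
\]
The code $\mathcal C\subseteq\{0,1\}^{4m}$ consists of the words with $|A_1|=k_1$ and $|A_2|=k_2$ that satisfy two conditions.
\begin{itemize}
\item[(C1)] The vectors $\mathbf u_j$, $j\in A_1\cup A_2$, are linearly independent, and $\sum_{j\in A_1}\mathbf u_j=\mathbf u_0$.
\item[(C2)] The vectors $\mathbf v_j$, $j\in A_2$, are linearly independent, and $\sum_{j\in A_2}\mathbf v_j=\mathbf v_0$.
\end{itemize}

\subsection{Main result: achievable rate with zero error}

\begin{lem}\label{lem:bip}
For every $\by$, the graph on $\mathcal C$ that joins distinct words $\bx,\bx'$ when $\bx\vee\bx'=\by$ has no odd cycle.
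\end{lem}

\begin{thm}\label{thm:two}
Let $K=2$, $m=\lfloor T/4\rfloor\ge1$, and
\[
M_T=\frac{(11/2)^m}{16(m+1)^2}=2^{R_0T-O(\log T)}.
\]
If $N\le M_T$, there is a codebook for which $H'$ is bipartite for every output, so that $P_e=0$. In particular, this holds for all large $T$ if $(\log N)/T\le R_0-\xi$ with $\xi>0$ fixed. For every $N\ge2$, there is a scheme with $P_e\le1/M_T$.
\end{thm}

Both statements are proved in Appendix~\ref{app:two}. The argument has three steps.
\begin{enumerate}
\item A user who sends a letter of weight one sees three bits of the other user's letter, and parity gives the fourth. Only the positions in its own set $A_1\cup A_2$ remain uncertain.
\item Condition (C1) then determines the other user's set $A_1$, which forces $A_1$ to be constant along an odd cycle. After that, only the positions in $A_2$ are uncertain, and the shorter check (C2) makes $A_2$ constant too.
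\item Two different letters of one class can be read off from their Boolean sum. They must therefore alternate along the cycle, which is impossible.
\end{enumerate}
A letter from $\mathcal L_c$ costs $c$ parity checks. This explains the base $4+2\cdot\frac12+2\cdot\frac14=\frac{11}2$.

\emph{Remark 1:} We do not claim that $R_0$ is optimal. Three codewords form a triangle of some $H'$ exactly when their complements form a sunflower. The bound of Naslund and Sawin \cite{ns} therefore limits the zero-error rate to $\log3-\frac23\approx0.918$.

\section{Coding for Large $K$}\label{sec:many}

\subsection{Random coding in frames}
Divide time into $w$ frames of $b=\lceil K/\ln2\rceil$ slots. Each of $M$ codewords uses one uniformly random slot in each frame, and all choices are independent. About half of the slots are then silent.

\begin{lem}\label{lem:ach}
For every $\delta\in(0,1)$, the following holds for all large $K$. Let $\log K\le w\le K$ and $K\le M\le Ke^{(1-\delta)w}$. For each fixed set of $K$ active indices, the probability that $H'$ has no strong $K$-coloring is at most
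\[
2^{\delta w}\,(K2^{-w})^2\min\{1,M2^{-w}\}.
\]
\end{lem}

\subsection{Main result: the optimal number of slots}
Define
\begin{equation}\label{eq:ab}
\alpha=\min\Big\{\frac12\log\frac{K^2}{\epsilon},\ \frac13\log\frac{K^2N}{\epsilon}\Big\},\qquad
\beta=\min\Big\{\log\frac K\epsilon,\ \log\frac NK\Big\}.
\end{equation}

\begin{thm}\label{thm:many}
Let $K\to\infty$. Let $N\ge2K$ and $\epsilon>0$ depend on $K$, with $\limsup\epsilon<1$ and $\log(1/\epsilon)=o(K)$. Then $T^*(N,K,\epsilon)=(1+o(1))T_0$, where
\begin{equation}\label{eq:T0}
T_0=\min\Big\{N,\ K\max\Big\{\frac{\alpha}{\ln2},\ \beta\Big\}\Big\}.
\end{equation}
In particular, for every fixed $\epsilon\in(0,1)$,
\begin{equation}\label{eq:fixed}
T^*(N,K,\epsilon)=(1+o(1))\min\Big\{N,\ \frac{K\log K}{\ln2}\Big\}.
\end{equation}
\end{thm}

Lemma~\ref{lem:ach} and the upper bound are proved in Appendix~\ref{app:ach}, and the converse in Appendix~\ref{app:conv}. The terms $\alpha$ and $\beta$ come from two obstructions.
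\begin{enumerate}
\item Suppose that two active users and one inactive user are all covered by the other active users. Any two of the three could be active, and only two colors are left for them. In every codebook with $T\le(1-\Omega(1))N$, many users are covered with probability at least about $2^{-w}$, where $w=T\ln2/K$. This leads to an error probability of about $(K2^{-w})^2\min\{1,N2^{-w}\}$, which equals $\epsilon$ at $w=\alpha$.
\item A set $A$ of $K-1$ users misses some color of $g(\by(A))$. Adding a covered user of any other color leaves the output unchanged and causes an error. Counting outputs shows that, when $N2^{-T/K}$ is much larger than $K$, most sets $A$ have at least about $N2^{-T/K}$ such extensions. This leads to an error probability of about $K2^{-T/K}$, and so to $\beta$.
\end{enumerate}

\emph{Remark 2:} Since \eqref{eq:fixed} holds for every fixed $\epsilon$, it includes a strong converse. If $T$ is smaller by a constant factor, then $P_e\to1$ for every sequence of schemes.

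\emph{Remark 3:} If $\epsilon=K^{-s}$ with $s>0$ fixed and $N\ge K^{2+s}$, then
\[
T^*\sim K\log K\cdot\max\{(1+s/2)/\ln2,\ 1+s\}.
\]
The second obstruction takes over at $s=(2-2\ln2)/(2\ln2-1)\approx1.59$.

\emph{Remark 4:} The hypothesis $\log(1/\epsilon)=o(K)$ cannot be weakened to $O(K)$. For $N=K^3$, the Kautz--Singleton code \cite{ks} identifies every active set in $O(K^2)$ slots. At $\epsilon=2^{-CK}$, however, $T_0\ge CK^2/3$ for large $K$, and $C$ is arbitrary.

\section{Comparison}\label{sec:compare}

For $K=2$, the rates compare as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Scheme & Rate & Error\\
\hline
Group testing (counting bound) & at most $0.5$ & vanishing\\
Cancellative codes \cite{tolhuizen} & $0.5849\ldots$ & zero\\
Bernoulli coding, as analyzed in \cite{wu} & $0.5896$ & vanishing\\
Theorem~\ref{thm:two} & $0.6148\ldots$ & zero\\
\hline
\end{tabular}
\end{center}
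If only $P_e\to0$ is required, the brute force scheme of \cite{wu} already has no rate limit. The relevant comparison with that scheme is the error exponent. Its analysis gives $P_e\le2^{-\lfloor T/2\rfloor}$, and Theorem~\ref{thm:two} raises the exponent from $1/2$ to $R_0$.

For large $K$ and $N\ge K^2$, the brute force bound of \cite{wu} is $e^{(1+o(1))K}$ slots at fixed $\epsilon$. Theorem~\ref{thm:many} replaces it by the optimal value \eqref{eq:fixed}. At fixed $\epsilon$, group testing needs
\[
T_G=(1+o(1))\min\Big\{N,\ K\max\Big\{\frac{\log K}{\ln2},\ \log\frac NK\Big\}\Big\}
\]
slots \cite[Corollary 2.1]{bay}. For $N=K^a$ with $a>1$ fixed, it follows that
\[
\frac{T^*}{T_G}\to\min\Big\{1,\ \frac1{(a-1)\ln2}\Big\}.
\]
So partitioning saves nothing to first order up to $a=1+1/\ln2\approx2.44$. Beyond that point its cost stays the same, while the cost of identification keeps growing.

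\section{Conclusion}\label{sec:conclusion}

Two active users can be separated without error at a rate above the one obtained from random coding in \cite{wu}. For a growing number of active users, under the hypotheses of Theorem~\ref{thm:many}, the optimal non-adaptive length is given to first order by \eqref{eq:T0}. We have not determined the optimal zero-error rate for $K=2$, and we have not treated fixed $K\ge3$, noise, or the complexity of decoding.

\appendices

\section{Proof of Lemma~\ref{lem:bip} and Theorem~\ref{thm:two}}\label{app:two}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:bip}]
Suppose there is an odd cycle, and let $\bx',\bx,\bx''$ be any three consecutive words on it. If $x^j\in\mathcal L_0$, the $j$th letters of $\bx'$ and $\bx''$ both agree with $\by$ in the three places where $x^j$ is zero. Both have odd weight, so they are equal. Hence
\begin{equation}\label{eq:diff}
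A_c(\bx')\,\triangle\,A_c(\bx'')\subseteq A_1(\bx)\cup A_2(\bx),\qquad c=1,2.
\end{equation}

By (C1) for $\bx'$ and $\bx''$, the vectors $\mathbf u_j$ with $j\in A_1(\bx')\triangle A_1(\bx'')$ sum to zero. By \eqref{eq:diff} and (C1) for $\bx$, they are independent. So $A_1(\bx')=A_1(\bx'')$. Steps of length two visit every vertex of an odd cycle, so all its words have the same set $A_1$.

This common set is disjoint from $A_2(\bx')$ and $A_2(\bx'')$. Thus \eqref{eq:diff} gives $A_2(\bx')\triangle A_2(\bx'')\subseteq A_2(\bx)$. The same argument with (C2) shows that $A_2$ is constant on the cycle. At each position, therefore, all words of the cycle have letters of one class.

Take a position at which two adjacent words have different letters $a$ and $a'$. The block of $\by$ there is $a\vee a'$. Within any one class, $\{a,a'\}$ is the only pair of letters, equal or not, with this Boolean sum. So $a$ and $a'$ alternate around the cycle, and its length is even. This is a contradiction.
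\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}]
Choose all $\mathbf u_j$ and $\mathbf v_j$ independently and uniformly. A list of $k$ random vectors in $\mathbb F_2^k$ is independent with probability $\prod_{i=1}^k(1-2^{-i})>\frac14$. The targets $\mathbf u_0$ and $\mathbf v_0$ are independent of the other vectors. Hence, with $k_0=m-k_1-k_2$,
\[
\E|\mathcal C|\ge\frac1{16}\binom{m}{k_0,k_1,k_2}4^{k_0}2^{k_1}2^{k_2}\cdot2^{-(k_1+k_2)}2^{-k_2}.
\]
There are at most $(m+1)^2$ pairs $(k_1,k_2)$, and the right sides sum to $\frac1{16}(4+1+\frac12)^m$. Some choice therefore has $|\mathcal C|\ge M_T$. Pad the words with zeros to length $T$.

If $N\le|\mathcal C|$, give the users distinct codewords and apply Lemma~\ref{lem:bip}. Otherwise distribute the codewords evenly and let the decoder $2$-color the graph on $\mathcal C$. It fails only when the two active users share a codeword, so $P_e\le1/|\mathcal C|$ by \eqref{eq:share}.
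\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:ach} and Achievability in Theorem~\ref{thm:many}}\label{app:ach}

\subsection{Preliminaries}
We use three standard inequalities for functions of independent random variables \cite{blm}.
\begin{itemize}
\item \emph{Bounded differences.} If each of $n$ variables can change $Z$ by at most one, then $\Pr(|Z-\E Z|\ge s)\le2e^{-2s^2/n}$.
\item \emph{Harris.} Nonnegative increasing functions of independent bits satisfy $\E\prod_jf_j\ge\prod_j\E f_j$.
\item \emph{Efron--Stein.} If $Z^{(i)}$ does not depend on the $i$th variable, then $\operatorname{Var}Z\le\sum_i\E(Z-Z^{(i)})^2$.
\end{itemize}

The function $\psi(u)=u\ln u-(1-u)\ln(1-u)$ is concave on $[\frac12,1]$ and vanishes at both ends. Therefore
\begin{equation}\label{eq:e1}
(1-u)\ln(1-u)\le u\ln u\qquad(\tfrac12\le u<1).
\end{equation}
The derivative of $\ln u\,\ln(1-u)$ is $-\psi(u)/(u(1-u))$. By symmetry about $\frac12$,
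\begin{equation}\label{eq:e2}
\ln u\,\ln(1-u)\le(\ln2)^2\qquad(0<u<1).
\end{equation}

In the setting of Theorem~\ref{thm:many}, put $\ell=\log(K/\epsilon)$ and $\Psi(w)=(K2^{-w})^2\min\{1,N2^{-w}\}$. Then $\ell\to\infty$ and $\ell=o(K)$. From \eqref{eq:ab} and $N\ge K$,
\begin{equation}\label{eq:facts}
\max\{\log K,\ell/3\}\le\alpha\le\ell,\qquad\beta\le\ell,\qquad\Psi(\alpha)=\epsilon .
\end{equation}
Also $\Psi(w+s)\le2^{-2s}\Psi(w)$ for $s\ge0$.

\subsection{Proof of Lemma~\ref{lem:ach}}
Let $S$ be the active set, and put $Q=(K2^{-w})^2\min\{1,M2^{-w}\}$. The hypotheses give $Q\ge(K2^{-w})^3\ge2^{-3w}$. Choose $\gamma\in(0,\frac12)$ with $3h_2(\gamma)+3\gamma<\delta/4$, where $h_2$ is the binary entropy, and put $\theta=e^{-21/\gamma}$.

Call an active user \emph{weak} if it is the only active user in its slot in fewer than $\gamma w$ frames. Consider four events.
\begin{itemize}
\item[$E_1$:] At least three users are weak.
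\item[$E_2$:] At least two users are weak, and $S$ covers an inactive user.
\item[$E_3$:] $E_1$ fails, and some edge $S'$ of $H'$ with $|S\setminus S'|\le\theta K$ omits an active user that is not weak.
\item[$E_4$:] Some edge $S'$ has $|S\setminus S'|>\theta K$.
\end{itemize}
Suppose none occurs. If two users are weak, then $S$ is the only edge. Otherwise every edge contains all the active users that are not weak, and there are at least $K-1$ of them. In both cases some $K-1$ users lie in every edge. Giving them distinct colors, and everyone else the last color, is a strong $K$-coloring. It remains to bound the four probabilities.

\emph{Events $E_1$ and $E_2$.} Fix one frame and $r\le3$ users, active or not. They choose distinct slots with probability $1-O(1/K)$. Any $s$ of these slots are missed by the remaining active users with probability $(1-s/b)^{K-O(1)}\to2^{-s}$. By inclusion--exclusion, each of the $r$ users shares its slot with some other active user with joint probability $(1+o(1))2^{-r}$.

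For a weak user there are at most $2^{h_2(\gamma)w}$ possible sets of frames in which it is alone, and the frames are independent. So, for $r\le3$ given users, the probability that the active ones are weak and the inactive ones are covered is at most
\[
2^{rh_2(\gamma)w}(1+o(1))^w2^{-r(1-\gamma)w}\le2^{-rw+\delta w/2}.
\]
Union bounds over pairs and triples give $\Pr(E_1)\le2^{\delta w/2}Q$ and $\Pr(E_2)\le2^{\delta w/2}Q$.

\emph{Event $E_3$.} Condition on the active codewords, and let $j=|S\setminus S'|\le\theta K$. At least $\max\{1,j-2\}\ge j/3$ omitted users are not weak. The $j$ users of $S'\setminus S$ must therefore hit at least $\gamma wj/3$ specified slots. They hit $s$ given slots of a frame with probability at most $(j/b)^s\le\theta^s$. So $S'$ is an edge with probability at most $e^{-7wj}$. There are at most $(KM)^j\le e^{3wj}$ choices of $S'$, whence $\Pr(E_3)\le2e^{-4w}$.

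\emph{Event $E_4$.} Fix $J\subseteq S$ of size $j>\theta K$, and put $u=e^{-j/b}\in[\frac12,e^{-\theta/2}]$. Let $\nu_0$ count the silent slots, and let $\nu_1$ count the slots used by $J$ but not by $S\setminus J$. Uniformly in $J$,
\[
\E\nu_0=wb\Big(\frac12+o(1)\Big),\qquad\E\nu_1=wb\Big(\frac{1-u}{2u}+o(1)\Big).
\]
Each of the $wK$ choices of the active users changes either count by at most one. So both counts are within $w^{3/4}b$ of their means for all $J$, except with probability $4\cdot2^Ke^{-2K\sqrt w}\le e^{-4w}$. Condition on active codewords with this property.

If $S'$ is an edge with $S\setminus S'=J$, its $j$ inactive users avoid the $\nu_0$ silent slots and hit all the $\nu_1$ slots. In each frame, replace their $j$ choices by a Poisson number of choices with mean $j$. Slots are then missed independently with probability $u$, and the Poisson number equals $j$ with probability at least $1/(e\sqrt j)$. Hence $S'$ is an edge with probability at most
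\begin{align*}
(e\sqrt j)^wu^{\nu_0}(1-u)^{\nu_1}
&=\exp\Big(wb\Big[\frac{\ln u}2+\frac{(1-u)\ln(1-u)}{2u}\Big]+o(wK)\Big)\\
&\le\exp\big(-wj+o(wK)\big),
\end{align*}
by \eqref{eq:e1}. For each $j$ there are at most $2^K(eM/j)^j\le(2e/\theta)^Ke^{(1-\delta)wj}$ choices of $S'$. The total over all $j$ is at most $\exp(-\delta\theta wK+o(wK))$. Thus $\Pr(E_4)\le2e^{-4w}$.

The four bounds sum to at most $2^{1+\delta w/2}Q+4e^{-4w}\le2^{\delta w}Q$ for large $K$.\hfill$\blacksquare$

\subsection{Completing the achievability proof}
One slot per user gives $T^*\le N$. For the other bound, fix $\delta\in(0,\frac14)$ and take
\[
M=\min\{N,\lceil K^2/\epsilon\rceil\},\qquad w=\lceil(1+2\delta)\max\{\alpha,\beta\ln2\}\rceil .
\]
For large $K$ we have $\log K\le w\le K$ and $\ln(M/K)\le\beta\ln2+1\le(1-\delta)w$.

Two active users share an index with probability zero if $M=N$, and at most $\epsilon/2$ otherwise, by \eqref{eq:share}. Suppose the active indices are distinct. Since $w-\alpha\ge\delta w$, Lemma~\ref{lem:ach} bounds the error, averaged over codebooks, by
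\[
2^{\delta w}\Psi(w)\le2^{\delta w-2(w-\alpha)}\epsilon\le\epsilon/2 .
\]
So some codebook has $P_e\le\epsilon$. Its length is $wb=(1+2\delta+o(1))K\max\{\alpha/\ln2,\beta\}$, and $\delta$ is arbitrary.\hfill$\blacksquare$

\section{Proof of the Converse in Theorem~\ref{thm:many}}\label{app:conv}

Suppose that, for some $\delta\in(0,\frac14)$ and infinitely many $K$, a scheme has $P_e\le\epsilon$ and $1\le T\le(1-2\delta)T_0$. We derive a contradiction, passing to subsequences when convenient. Implied constants may depend on $\delta$. By \eqref{eq:facts}, $T\le2K\ell\le K^2$ for large $K$.

\subsection{Reduction to bounded degrees}
Put
\[
\Gamma=\frac{3\ell N}K,\qquad\eta=\max\Big\{\sqrt{\frac\ell K},\frac1\ell\Big\}=o(1),\qquad\Delta=\Big\lceil\frac{T\Gamma}{\eta N}\Big\rceil .
\]
From $T\le2K\ell$ we get $\Delta=O(\ell^3)$, and from $T\le N$ we get $\Delta=o(N)$.

A slot with more than $\Gamma$ users is silent with probability at most $e^{-3\ell}\le(\epsilon/K)^3$. Delete all such slots, and let the decoder assume that their outputs are one. This adds at most $\epsilon/K$ to the error.

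Now at most $\eta N$ users use more than $\Delta$ slots. Call them \emph{heavy}. By Markov's inequality, at most $\sqrt\eta K$ of them are active with probability at least $1-\sqrt\eta$. So there is a set $W$ with $|W|\le\sqrt\eta K$ such that, given that $W$ is the set of heavy active users, the error is at most $\epsilon'=(1+1/K)\epsilon/(1-\sqrt\eta)$.

This yields a scheme for the users that are not heavy, with $K-|W|$ of them active and error at most $\epsilon'$. Its decoder takes the Boolean sum of the output with $\by(W)$, applies the old decoder, and keeps the colors not used on $W$. Users of the other colors are recolored arbitrarily. If two members of $W$ get the same color, it returns any coloring.

The parameters $N,K,\epsilon$ have changed by factors $1+o(1)$. So $\alpha,\beta,\ell$ have changed by $o(1)$, and $T_0$ by a factor $1+o(1)$. After renaming, we have $P_e\le\epsilon$, $K\le0.6N$ and $T\le(1-\delta)T_0$, and \eqref{eq:facts} still holds. Every slot has at most $\Gamma=(3+o(1))\ell N/K$ users, and every user uses at most $\Delta$ slots. In particular, a set that covers a user contains a subset of size at most $\Delta$ that covers it.

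\subsection{Errors caused by covered users}

\begin{lem}\label{lem:cov}
Let $K\le0.6N$ and $k\ge2$. Let $U$ be a set of $K-k$ users that covers exactly $n$ users outside $U$. Let $S$ consist of $U$ and $k$ uniformly chosen other users. If $n\ge3$, every decoder fails with probability at least $c\min\{1,nk/N\}^2$, where $c>0$ is absolute. If $nk/N\to\infty$, the failure probability tends to one.
\end{lem}

\begin{IEEEproof}
Let $D$ be the set of these $n$ users, and let $r=|S\cap D|$. Given $S\setminus D$, the output and the coloring are fixed, and $S\cap D$ is a uniform $r$-subset of $D$.

Suppose $2\le r<n$. Generate $S\cap D$ by omitting a random element from a random $(r+1)$-subset of $D$. Success requires the remaining elements to carry, once each, the colors absent from $S\setminus D$. So all successful omissions remove an element of the same color, and that color occurs at most twice in the $(r+1)$-set. The failure probability is thus at least $1-2/(r+1)\ge\frac13$.

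A fixed member of $D$ is inactive with probability at least $1-K/N\ge0.4$. Given this, draw the $k$ users one at a time. While at most one has fallen in $D$, the next does so with probability at least $(n-2)/N\ge n/(3N)$. Hence
\[
\Pr(2\le r<n)\ge0.4\Pr\big(\mathrm{Bin}(k,n/(3N))\ge2\big)=\Omega\big(\min\{1,nk/N\}^2\big).
\]

Finally, $r$ is hypergeometric, with mean at least $nk/N$ and variance at most its mean. If $nk/N\to\infty$, then $r\to\infty$ in probability and $\Pr(r=n)\le0.6^n\to0$.
\end{IEEEproof}

\subsection{The case $\alpha/\ln2\ge\beta$}
Here $T\le(1-\delta)\min\{N,K\alpha/\ln2\}$. Let $U$ contain each user independently with probability $p=(1-\delta/2)K/N$. If $|U|\le(1-\delta/4)K$, extend $U$ uniformly to a $K$-set $S$. Otherwise draw $S$ afresh; by the Chernoff bound this has probability $e^{-\Omega(K)}=o(\epsilon)$. By symmetry, $S$ is uniform.

\emph{Step 1: many users are likely enough to be covered.}
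Let $f_i$ be the probability that $U\setminus\{i\}$ covers $i$, and let $n_t$ be the number of users of slot $t$. The Harris inequality gives
\[
f_i\ge\prod_{t:\,x_{i,t}=1}(1-u_t),\qquad u_t=e^{-p(n_t-1)} .
\]
For $n_t\ge2$, \eqref{eq:e2} and $1-u_t\ge p/2$ give
\[
-n_t\ln(1-u_t)=\frac{\ln u_t\,\ln(1-u_t)}p-\ln(1-u_t)\le\frac{(\ln2)^2}p+\ln\frac2p .
\]
Let $T_1$ slots have exactly one user. At least $N-T_1\ge\delta N$ users use none of them. Since $(T-T_1)/(N-T_1)\le T/N$, the average of $-\log f_i$ over these users is at most
\[
\frac TN\Big(\frac{\ln2}p+\log\frac2p\Big)\le\frac{1-\delta}{1-\delta/2}\,\alpha+O(\log\ell)\le(1-\delta/3)\alpha .
\]
The term $O(\log\ell)$ comes from $T/N\le\min\{1,2\ell K/N\}$. By Markov's inequality, at least $\delta^2N/12$ users satisfy
\[
f_i\ge\pi:=2^{-(1-\delta/4)\alpha}.
\]

\emph{Step 2: separating covered users from covering users.}
Put each of these users into a set $V$ independently with probability $1/(4\Delta)$. For $i\in V$, let $f_i^V\le f_i$ be the probability over $U$ that $U\setminus V$ covers $i$. Any $\Delta$ other users all avoid $V$ with probability at least $\frac34$, so $\E[f_i^V\mid i\in V]\ge\frac34f_i$. Thus $f_i^V\ge f_i/2$ with conditional probability at least $\frac12$.

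We may therefore fix $V$ so that at least $\delta^2N/(96\Delta)$ of its members have $f_i^V\ge\pi/2$. This number tends to infinity. Divide these members into three nearly equal sets, and let $Z_j$ count the users in the $j$th set that are covered by $U\setminus V$. Each $Z_j$ is increasing in $U$, and
\[
\E Z_j\ge\mu:=\frac{\delta^2N\pi}{800\Delta}.
\]

\emph{Step 3: a variance bound.}
Removing one user from $U$ lowers $Z_j$ by at most $\Delta\Gamma$. Each covered user is lost under at most $\Delta$ such removals, so the decreases sum to at most $\Delta Z_j$. The Efron--Stein inequality gives
\begin{equation}\label{eq:var}
\operatorname{Var}Z_j\le B\,\E Z_j,\qquad B:=\Delta^2\Gamma .
\end{equation}
Note that $N/K\le B=O(\ell^7N/K)$ and $\mu/B=\Omega(K\pi/\ell^{10})$. Put $\phi(z)=z/(z+B)$. By the Cauchy--Schwarz inequality and \eqref{eq:var},
\[
\E\phi(Z_j)\ge\frac{(\E Z_j)^2}{\E[Z_j(Z_j+B)]}\ge\frac{\E Z_j}{\E Z_j+2B}\ge\rho:=\frac\mu{\mu+2B}.
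\]

\emph{Step 4: three covered users.}
Let $Z=Z_1+Z_2+Z_3$ and $\Phi=\E[\phi(Z)^2\,\mathbf 1(Z\ge3)]$. We claim that
\begin{equation}\label{eq:Phi}
\Phi\ge\rho^2\min\{1,\mu\}/12 .
\end{equation}
If $\E[\phi(Z_1)\mathbf 1(Z_1\ge3)]\ge\rho/2$, Jensen's inequality gives $\Phi\ge\rho^2/4$. Otherwise $(2/B)\Pr(Z_1\ge1)\ge\rho/2$, so that
\[
\Pr(Z_1\ge1)\ge\rho B/4\ge\min\{1,\mu\}/12 .
\]
Then \eqref{eq:Phi} follows from $\Phi\ge\E[\mathbf 1(Z_1\ge1)\phi(Z_2)\phi(Z_3)]$ and the Harris inequality.

\emph{Step 5: the contradiction.}
Let $n$ count the users outside $U$ that $U$ covers. Given $U\setminus V$, each of the users counted by $Z$ lies outside $U$ independently with probability at least $0.4$. So, if $Z\ge3$, the event $n\ge\max\{3,Z/5\}$ has conditional probability at least an absolute positive constant. This probability tends to one as $Z\to\infty$. We apply Lemma~\ref{lem:cov} with $k=K-|U|\ge\delta K/4$.

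Suppose $K\pi>\ell^{11}$ along a subsequence. Then $\mu/B\to\infty$, and \eqref{eq:var} gives $Z\ge\mu/2$ with probability tending to one. Since $B\ge N/K$, we get $nk/N\to\infty$ in probability. Hence $P_e\to1$, contrary to $\limsup\epsilon<1$.

Suppose instead that $K\pi\le\ell^{11}$. Then $\rho\ge\ell^{-O(1)}K\pi$ and $\min\{1,\mu\}\ge\ell^{-O(1)}\min\{1,N\pi\}$. Since $\phi(Z)\le\min\{1,ZK/N\}$, Lemma~\ref{lem:cov} and \eqref{eq:Phi} give
\begin{align*}
P_e\ge\Omega(\Phi)-o(\epsilon)&\ge\ell^{-O(1)}\Psi\big((1-\delta/4)\alpha\big)-o(\epsilon)\\
&\ge\big(\ell^{-O(1)}2^{\delta\alpha/2}-o(1)\big)\epsilon .
\end{align*}
As $\alpha\ge\ell/3$, this exceeds $\epsilon$ for large $K$.

\subsection{The case $\beta>\alpha/\ln2$}
Here $T\le(1-\delta)K\beta$. By \eqref{eq:facts}, $\beta\ge\ell/3$, so $N/K\to\infty$. Also $\ell\ge\beta\ge\log K/\ln2$, so $\log(1/\epsilon)\ge(1-\ln2)\ell$ and $\Delta^3\epsilon\to0$.

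\emph{Step 1: few active users are redundant.}
Call $i\in A$ \emph{redundant} in $A$ if $A\setminus\{i\}$ covers it, and let $d(A)$ count the redundant members. We show that, for large $K$,
\begin{equation}\label{eq:red}
q:=\Pr\big(d(S)\ge16\Delta\big)\le\tfrac12 .
\end{equation}
This is trivial if $K<16\Delta$. Otherwise put $k=\lfloor K/(4\Delta)\rfloor\ge\max\{2,K/(8\Delta)\}$. Let $R$ be a uniform $k$-subset of $S$, and let $U=S\setminus R$. Let $n$ count the users outside $U$ that $U$ covers, and let $r$ of them lie in $R$.

Lemma~\ref{lem:cov} gives $\epsilon\ge c(k/K)^2\Pr(n\ge N/K)$. Also $\E[r\mid U]\le3nk/N$. Therefore
\[
\E\min\{r,16\Delta\}\le O(\Delta^3\epsilon)+3k/K .
\]
On the other hand, suppose $d(S)\ge16\Delta$. Fix $16\Delta$ redundant members, and for each of them fix at most $\Delta$ other members that cover it. Each fixed member lies in $R$ with probability $k/K$. Given this, its covering set avoids $R$ with probability at least $1-\Delta k/K\ge\frac34$. Hence
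\[
\E\min\{r,16\Delta\}\ge12q\Delta k/K .
\]
The two bounds give $q\le\frac14+O(\Delta^3\epsilon)$, which proves \eqref{eq:red}. Since $d$ is increasing, at least half of all $(K-1)$-sets $A$ have $d(A)<16\Delta$.

\emph{Step 2: most sets have many bad extensions.}
For a $(K-1)$-set $A$, call $i\notin A$ a \emph{bad extension} if $A$ covers $i$ and the decoder fails on $A\cup\{i\}$. Put $F=\lfloor N2^{-(1-\delta/2)\beta}\rfloor$. For large $K$ we have $K\le F\le N/2$.

For an output $\by$ and a color $z$, let $C_{\by,z}$ be the set of users $i$ with $\bx_i\le\by$ whose color under $g(\by)$ is not $z$. A $(K-1)$-set $A$ with output $\by$ misses some color $z$, so $A\subseteq C_{\by,z}$. Every other member of $C_{\by,z}$ is a bad extension, because adding it changes neither the output nor the absence of $z$.

Thus a set with fewer than $F$ bad extensions lies in some $C_{\by,z}$ of size at most $2F$. The fraction of $(K-1)$-sets with this property is at most
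\[
K2^T(2F/N)^{K-1}\le2^{-\delta K\beta/2+O(K+\beta)}\to0 .
\]

\emph{Step 3: the contradiction.}
By Steps 1 and 2, at least a third of the $(K-1)$-sets $A$ have $d(A)<16\Delta$ and at least $F$ bad extensions $i$.

A member that is redundant in $A\cup\{i\}$ but not in $A$ is the only user in $A$ of some slot of $i$. There are at most $\Delta$ such members, so $d(A\cup\{i\})\le d(A)+\Delta+1\le17\Delta$. The added user $i$ is itself redundant. Each failing $K$-set therefore arises from at most $17\Delta$ of these pairs $(A,i)$. Using $K2^{-\beta}\ge\epsilon$, we obtain
\[
P_e\ge\frac F{51\Delta}\cdot\frac{\binom N{K-1}}{\binom NK}\ge\frac{KF}{51\Delta N}\ge\ell^{-O(1)}2^{\delta\beta/2}\epsilon .
\]
As $\beta\ge\ell/3$, this exceeds $\epsilon$ for large $K$.

Both cases are impossible, so $T^*\ge(1-o(1))T_0$. Finally, for fixed $\epsilon$ we have $\alpha=\log K+O(1)$ and $\beta\le\log K+O(1)$, which gives \eqref{eq:fixed}.\hfill$\blacksquare$

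\end{document}
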